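\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{The Sharp Dependence Threshold for Phase Coexistence
in Spatial Functional Gibbs--Potts Clustering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
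We determine how much long-range dependence a Gibbs--Potts clustering of
Gaussian functional data on $\Z^d$ can tolerate before it loses its ordered
phases. If $d\ge3$ and the covariances are $O(r^{-2}(\log r)^{-\gamma})$ for
some $\gamma>1$, then all $K$ phases coexist at low temperature and weak
disorder, for suitable label weights. The transition is of first order, and
within each phase the effect of moving the boundary decays faster than any
power. No mixing, spectral or symmetry condition is required.

We also prove converses. For covariances of order $r^{-\alpha}$ and any $K$,
coexistence occurs exactly when $\min(d,\alpha)>2$, which establishes the
Imry--Ma prediction for correlated random fields. For two labels and
covariances of order $r^{-2}(\log r)^{-\gamma}$ in $d\ge3$, it occurs exactly
when $\gamma>1$. The Imry--Ma comparison, which predicts order for every
$\gamma>0$, therefore fails at the critical exponent.
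\end{abstract}

\section{Introduction}
Curves recorded on a grid, such as spectra in an image or time courses in a
brain volume, often have to be sorted into spatially coherent groups. A common
device is a Potts energy, which rewards equal labels at neighbouring sites and
charges each label for its misfit to the local observation. Its behaviour
depends on the phase. In an ordered phase, a label imposed on the boundary
dominates the whole domain; when the Gibbs measure is unique, the data alone
determine the law of the labels. Statistical analyses may exclude order by
assumption; see, for example, \citet{cai}.

\citet{bouka} studies functional regression when the covariate and error fields
have polynomial dependence, with exponents $\alpha$ and $\alpha_\varepsilon$.
That paper ends by proposing a functional Gibbs--Potts energy, and asks for its
phase transition and boundary consistency under long-range errors. We take up
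this question, reading boundary consistency as stability of the clustering when
a labelled boundary recedes.

Given the data, the model is a Potts model in a correlated random field.
Relabelling a cube of side $L$ costs $L^{d-1}$, while a field with covariance
$r^{-\alpha}$, $\alpha<d$, fluctuates by $L^{d-\alpha/2}$ on that cube. The
comparison of \citet{imry} thus predicts order when $\min(d,\alpha)>2$; see
\citet{nattermann} and \citet{bray} for the physics of correlated fields. For
independent fields, order in $d\ge3$ was proved by \citet{imbrie} and
\citet{bk} for the Ising model and by \citet{dz} for the Potts model, and its
absence in $d\le2$ by \citet{aw}. \citet{chen} treat general locally symmetric
models driven by finite-range functions of independent variables. An extension
of Pirogov--Sinai theory to independent disorder is described in
\citet[Appendix B.4.4]{efs}. The method of Ding and Zhuang permutes the field
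inside a region, which does not preserve the law of a correlated field. We know
of no earlier proof of order for these nearest-neighbour models in a field with
non-summable covariance.

We prove (i) coexistence for all Gaussian data with covariances
$O(r^{-2}\log^{-\gamma}r)$, $\gamma>1$, in $d\ge3$; (ii) uniqueness for two
labels whenever a spectral integral diverges, which shows that $\gamma>1$ is
necessary; and (iii) absence of coexistence for any number of labels when
$\min(d,\alpha_\varepsilon)\le2$. Three arguments do most of the work.
\begin{enumerate}
\item The field is written as the divergence of a flow. Each scale is routed
orthogonally to the flow built at larger scales, so that scales add in squares.
\item An induction on the expected free energy gained inside contours replaces
the permutation of the field. Concentration turns this expectation bound into
locality of the free energy, and the flow estimate turns locality back into the
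expectation bound.
\item For the converse, a jump of the label density forces the field itself to
be the divergence of a square-integrable flow.
\end{enumerate}
Several tools are borrowed. Truncation of free energies is due to
\citet{zahradnik}, the exchange of disagreement clusters to \citet{berg}, and
the site-by-site decomposition of a free energy appears in \citet{gk}.
Multiscale bounds of random sums by boundary size go back to \citet{ffs}. In the
plane, the importance of cancellation between scales is known from \citet{ls}
and \citet{dw}. Our nonlinear solution of the divergence equation is in the
spirit of \citet{bb}. Integration over a uniform field is used by \citet{ap},
and the proof of (iii) adapts the convexity arguments of \citet{aw} and
\citet{dhp}.

Section~\ref{s:frame} sets out the model and Section~\ref{s:conc} the
concentration estimates. Section~\ref{s:order} proves coexistence,
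Section~\ref{s:converse} proves the converses, and Section~\ref{s:end}
concludes. Two proofs are given in Appendices~\ref{a:flow} and~\ref{a:contour}.

\section{Functional Gibbs--Potts Framework and Assumptions}\label{s:frame}
On $\Z^d$, let $|x|$ be the supremum norm and $B(x,\ell)=\{y:|y-x|\le\ell\}$.
We write $s\sim t$ for nearest neighbours, whereas \emph{adjacent} and
\emph{connected} refer to the relation $|x-y|=1$. The boundary
$\partial\Lambda$ consists of the sites of $\Lambda$ adjacent to $\Lambda^c$. A
finite set is \emph{hole-free} if its complement has no finite component. This
property survives intersection with boxes and with half-spaces
$\{y:y\preceq x\}$ of the lexicographic order. Put $\Lambda_L=\{1,\dots,L\}^d$.

The data at site $s$ are $\xi_s=(X_s,\varepsilon_s)\in\mathcal H\times\R$, with
$\mathcal H$ a separable Hilbert space. Labels $\sigma_s\in\{1,\dots,K\}$,
$K\ge2$, have the energy
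\begin{equation}\label{eq:H}
H_\Lambda(\sigma)=\sum_{\substack{s\sim t\\ \{s,t\}\cap\Lambda\ne\emptyset}}
J_{st}\1_{\{\sigma_s\ne\sigma_t\}}+\sum_{s\in\Lambda}U_s(\sigma_s),
\qquad U_s(a)=\mu V_s(a)-\lambda_a .
\end{equation}
Up to a constant, this is the energy of \citet{bouka}, with the deterministic
label weights $\lambda\in\R^K$ displayed separately. For $0<\beta<\infty$, let
$\pi^a_\Lambda$ be the law proportional to $e^{-\beta H_\Lambda}$ on
configurations equal to $a$ outside $\Lambda$, and let
\[
G^a(\Lambda)=\beta^{-1}\log\sum_{\sigma=a\text{ off }\Lambda}
e^{-\beta H_\Lambda(\sigma)},\qquad
p(\lambda)=\lim_{L\to\infty}L^{-d}\,\E G^a(\Lambda_L).
\]
Here $\P$ and $\E$ refer to the data. Under the assumptions below, $G^a$ is
additive and independent of $a$ up to boundary terms, so the limit exists and
does not depend on $a$. We write $\|\pi-\pi'\|_F$ for the total variation
distance between the marginals on $F$.

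\begin{assumption}[Gaussian Data]\label{as:gauss}
The field $\xi$ is centred, stationary and Gaussian. Its cross-covariance
operators $\mathcal R_{s,t}$ tend to zero in operator norm as $|s-t|\to\infty$.
\end{assumption}

\begin{assumption}[Lipschitz Potentials]\label{as:lip}
$J_{st}$ is a fixed symmetric function of $(\xi_s,\xi_t)$, and $V_s(a)$ is a
fixed function of $\xi_s$ for each $a$. These functions are $C_0$-Lipschitz,
$0\le J_{st}\le C_0$, and $\E|V_0(a)|\le C_0$.
\end{assumption}

These two assumptions hold throughout. The first makes every non-zero shift
ergodic. The next assumption is used only for coexistence, and the last only
for the converses.

\begin{assumption}[Covariance Decay]\label{as:decay}
We have $d\ge3$ and, for some $\gamma>1$,
\[
\|\mathcal R_{s,t}\|\le C_0\,\rho(|s-t|),\qquad
\rho(r)=(1+r)^{-2}\log^{-\gamma}(e+r).
\]
\end{assumption}

\begin{assumption}[Linear Noise Component]\label{as:lin}
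$V_s(a)=V_s'(a)+b_az_s$, where $b_1,\dots,b_K$ are distinct, $z_s$ is a fixed
continuous linear functional of $\xi_s$, and the field $z$ is independent of
$(J,V')$. Its covariance $\phi(s)=\E z_0z_s$ satisfies $\phi(0)>0$.
\end{assumption}

\begin{remark}[The Regression Clustering Model]\label{r:model}
Let $Y_s=r(X_s)+\varepsilon_s$, with $r$ Lipschitz and $\varepsilon$ non-zero
and independent of $X$. For Lipschitz descriptors $D_s=D(X_s)$, $\tau\ge1$, and
cluster centres $(x_a,y_a)$ with distinct $y_a$, take
\[
J_{st}=2e^{-\|D_s-D_t\|^2/2\tau^2},\qquad
V_s(a)=\|X_s-x_a\|^2+(Y_s-y_a)^2-\|X_s\|^2-Y_s^2 .
\]
The subtracted terms do not affect the labels. Assumption~\ref{as:lip} holds
uniformly in $\tau$, Assumption~\ref{as:lin} holds with $z=\varepsilon$, and
$\P(J_{st}<1)\to0$ as $\tau\to\infty$. The random field Ising model is the case
$K=2$, $J\equiv1$, $V_s(a)=(-1)^a\varepsilon_s$ of \eqref{eq:H}.
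\end{remark}

\section{Concentration along Lattice Surfaces}\label{s:conc}
In this section, the next one and the appendices, Assumption~\ref{as:decay} is
in force. Constants $c,C>0$ depend only on $d,K,\gamma,C_0$.

Functionals of the data need only be defined when $\|\xi_x\|=O(|x|^{1/2})$,
which holds almost surely. We identify a functional $f$ with the stationary
field $f_x=f(\xi_{x+\cdot})$. It has \emph{mass} at most $R$ if
$|f(\xi)-f(\xi')|\le\sum_yl_y\|\xi_y-\xi'_y\|$ for some $l_y\ge0$ with
$\sum_yl_y\le R$. For a real sequence $a$, put
$\|a\|_\rho^2=\sum_{x,y}|a_x||a_y|\rho(|x-y|)$.

\begin{lemma}[Gaussian Concentration]\label{l:conc}
Let $\mathcal A$ be a finite family of summable sequences with
$\|a\|_\rho\le s$, and let $l_y\ge0$ with $\sum_yl_y\le R$. If
\[
|F(\xi)-F(\xi')|\le\max_{a\in\mathcal A}\sum_{x,y}|a_x|\,l_y\,
\|\xi_{x+y}-\xi'_{x+y}\|,
\]
then $\P(|F-\E F|>t)\le2\exp(-ct^2/R^2s^2)$. Moreover, if $|B|\le m$, then
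\begin{equation}\label{eq:set}
\|\1_B\|_\rho^2\le Cm^{2-2/d}\log^{-\gamma}(e+m).
\end{equation}
\end{lemma}

\begin{proof}
At a unit vector $\chi$ of the Cameron--Martin space, a linear form is at most
its standard deviation. Apply this to finite sums
$\sum_x|a_x|\langle e_x,\xi_{x+y}\rangle$ with unit vectors $e_x$. It gives
$\sum_x|a_x|\|\chi_{x+y}\|\le C_0^{1/2}\|a\|_\rho$ for every $y$. Hence $F$ is
$C_0^{1/2}Rs$-Lipschitz along that space, and the Gaussian concentration
inequality \citep[Section 4.5]{bogachev} gives the tail bound. Since $\rho$
decreases, $\sum_{y\in B}\rho(|x-y|)\le C\sum_{r\le m^{1/d}}(1+r)^{d-1}\rho(r)$,
which yields \eqref{eq:set}.
\end{proof}

For a non-negative stationary field $w$, define the greedy lattice animal
constant \citep[compare][]{cox}
\[
\g(w)=\sup_{n\ge1}\frac1n\,\E\max\Big\{\sum_{x\in B}w_x:\
B\text{ connected},\ 0\in B,\ |B|\le n\Big\}.
\]
It is monotone, homogeneous, countably subadditive and invariant under shifts,
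and $\g(w)\ge\E w$.

\begin{lemma}[Sums over Connected Sets]\label{l:animal}
If $w\ge0$ has mass at most $R$, where $R\ge1$, then for every integer $m\ge2$,
\[
\g(w)\le C\,\E\max_{|x|\le m}w_x+CRm^{-1/(2d)}.
\]
In particular, $\g(w)\le C\,\E w+CR(\E w)^c$.
\end{lemma}

\begin{proof}
Let $\Phi_m(x)$ be the largest sum of $w$ over the range of a walk of $m$ terms
that starts at $x$ and has steps of length at most one. Put $a_m=\E\Phi_m(0)/m$.
For $m\le n\le m^2$, cutting a walk into pieces gives
$\Phi_n(0)\le\lceil n/m\rceil\max_{|x|\le m^2}\Phi_m(x)$. By
Lemma~\ref{l:conc}, this maximum has expectation at most
$ma_m+CRm^{1-1/d}\sqrt{\log m}$. Therefore
\[
a_{m^2}\le a_m+CRm^{-1/(2d)},\qquad
a_n\le2a_m+CRm^{-1/(2d)}\quad(m\le n\le m^2).
\]
Iterate along $m,m^2,m^4,\dots$, and use $a_n\le\E\max_{|x|\le m}w_x$ for
$n\le m$. A connected set of $n$ sites containing $0$ is the range of a walk of
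$2n$ terms from $0$, so the first claim follows. For the second, bound the
maximum by the sum and take $m=2\lceil(\E w)^{-1/(2d)}\rceil$.
\end{proof}

Let $\mathcal C_N$ be the class of hole-free sets of diameter at most $N$. For a
random set function $F$, define the seminorm
\[
\|F\|_N=\inf\Big\{\g(W):\ \text{a.s., }|F(\Lambda)|\le
\sum_{x\in\partial\Lambda}W_x\text{ for all }\Lambda\in\mathcal C_N\Big\},
\]
where $W$ ranges over non-negative functionals. For a field $f$, $\|f\|_N$ is
the seminorm of $\Lambda\mapsto\sum_{x\in\Lambda}f_x$. It is invariant under
shifts, and
\begin{equation}\label{eq:easy}
\|f-f_{\cdot+y}\|_N\le2|y|\,\g(|f|),\qquad \|f\|_N\le(N+1)\,\g(|f|).
\end{equation}
Indeed, for $|y|=1$ the first sum telescopes to boundary terms. The second bound
holds because every site of $\Lambda$ reaches $\partial\Lambda$ in at most $N$
steps along the first axis.

The main estimate is uniform in $N$ and in the range of $f$. It is proved in
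Appendix~\ref{a:flow}.

\begin{proposition}[Flow Estimate]\label{p:flow}
If $f$ has mass at most $1$ and $\E f=0$, then
\[
\sup_N\|f\|_N\le C\log^{-c}\big(e+1/\E|f|\big).
\]
\end{proposition}

\section{Phase Coexistence and Boundary Consistency}\label{s:order}
We first quantify what the data can contribute to a contour. Put $c_0=3^{-d}$,
$|\lambda|=\max_a|\lambda_a|$ and
\[
\zeta_x=|\lambda|+\mu\max_a|V_x(a)|+\sum_{t\sim x}(1-J_{xt})_+ .
\]
The \emph{hull} of a finite connected set $\Gamma$ is its union with the finite
components $I$ of $\Gamma^c$. With $I^\circ=I\setminus\partial I$, let
\[
\mathcal D(\Gamma)=2\sum_{x\in\Gamma}\zeta_x+
2\sum_I\Big(\sum_{x\in\partial I}\zeta_x+\max_a|G^a(I^\circ)|\Big).
\]
Each $I^\circ$ is hole-free, since $I^c\cup\partial I$ is connected. If it is
non-empty, its diameter is at most $\operatorname{diam}\Gamma-4$.

An \emph{$N$-skeleton} is a pair of families of connected sets of diameter at
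most $N+2$, with two properties: within each family the hulls are at mutual
distance at least $2$, and the union of all members of both families is
connected. Let $\Psi^N_n(y)$ be the maximum of $\sum\mathcal D(\Gamma)$, summed
over both families, among $N$-skeletons whose union has $n$ sites and contains
$y$. An empty maximum is $0$. Define the event
\[
\mathcal E_N(x,\ell)=\{\Psi_n^N(y)\le c_0n/2
\text{ for all }n>\ell\text{ and }y\in B(x,n)\}.
\]
The following deterministic lemma is proved in Appendix~\ref{a:contour}.

\begin{lemma}[Comparison of Domains]\label{l:contour}
Let $\beta\ge\beta_0(d,K)$ and $\Lambda,\Lambda'\in\mathcal C_N$. Suppose that,
for every $x$ in a finite set $F$, the two domains coincide on $B(x,\ell)$ and
$\mathcal E_N(x,\ell)$ holds. Then
$\|\pi^a_\Lambda-\pi^a_{\Lambda'}\|_F\le|F|e^{-\beta c_0\ell/4}$ for every $a$.
\end{lemma}

\begin{theorem}[Phase Coexistence]\label{t:order}
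Under Assumptions~\ref{as:gauss}--\ref{as:decay}, for every $\delta\in(0,1/2)$
there is $\eta=\eta(d,K,\gamma,C_0,\delta)>0$ with the following property. If
\[
\beta\ge1/\eta,\qquad 0\le\mu\le\eta,\qquad
\P(J_{st}<1)\le\eta\quad(s\sim t),
\]
then there is a deterministic $\lambda^*\in\R^K$ such that, at
$\lambda=\lambda^*$:
\begin{enumerate}
\item[(i)] Almost surely, for each $a$, the measures $\pi^a_\Lambda$ converge
along all sequences of hole-free sets increasing to $\Z^d$ to one
translation-covariant Gibbs measure $\pi^a$. It satisfies
$\lim_LL^{-d}\sum_{x\in\Lambda_L}\pi^a(\sigma_x=a)\ge1-\delta$.
\item[(ii)] If $\ell\ge1$ and a hole-free set $\Lambda$ contains $B(x,\ell)$ for
all $x\in F$, then
$\E\|\pi^a_\Lambda-\pi^a\|_F\le C|F|\exp(-c\log^\gamma\ell)$.
\item[(iii)] For all $v\in\R^K$, with $\osc v=\max_av_a-\min_av_a$,
\[
\max_av_a-\delta\osc v\le p(\lambda^*+v)-p(\lambda^*)\le\max_av_a .
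\]
\end{enumerate}
Property (iii) determines $\lambda^*$ up to a common additive constant. If the
law of $(J,V)$ is invariant under permutations of the labels, one may take
$\lambda^*=0$.
\end{theorem}

\begin{proof}
We choose a large integer $\ell_1$ first and a small $\eta$ afterwards. The
symbol $o_\eta(1)$ denotes a quantity that tends to $0$ with $\eta$ for fixed
$\ell_1$, uniformly in $N$ and in the permitted models. Put $\ell_0=0$ and
$B_0(x)=\emptyset$. For $k\ge1$, put $\ell_{k+1}=\ell_k^{d+2}$ and
$B_k(x)=B(x,\ell_k)$.

\paragraph{Step 1: Local free energies and the choice of $\lambda^*$}
Define
\[
g^a_x(\Lambda)=-U_x(a)-\beta^{-1}\log
\pi^a_{\Lambda\cap\{y\preceq x\}}(\sigma_x=a),\qquad
g^a_{x,k}=g^a_x(B_k(x)).
\]
For $x\in\Lambda$, this equals
$G^a(\Lambda\cap\{y\preceq x\})-G^a(\Lambda\cap\{y\prec x\})$. Hence
\begin{equation}\label{eq:tele}
G^a(\Lambda)=\sum_{x\in\Lambda}g^a_x(\Lambda).
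\end{equation}
Both $G^a(\Lambda)$ and $g^a_x(\Lambda)$ are $C$-Lipschitz in each $\xi_y$,
uniformly in $\beta$. They depend only on sites within distance one of $\Lambda$
and of $\Lambda\cup\{x\}$, respectively.

Let $[t]_k$ be the point of $[-\ell_{k+1}^{-2d},\ell_{k+1}^{-2d}]$ closest to
$t$. By Brouwer's theorem, the system
\begin{equation}\label{eq:fixed}
\lambda_a=\mu\,\E V_0(a)-\sum_{k\ge0}\big[\E g^a_{0,k+1}-\E g^a_{0,k}\big]_k,
\qquad a=1,\dots,K,
\end{equation}
has a solution $\lambda^*$, because its right side is continuous and bounded in
$\lambda$. Fix $\lambda=\lambda^*$. Then
$|\lambda|\le C_0\eta+2\ell_1^{-2d}$ and $\E(\zeta_0-|\lambda|)\le C\eta$, so
Lemma~\ref{l:animal} gives
\begin{equation}\label{eq:zeta}
\g(\zeta)\le2\ell_1^{-2d}+o_\eta(1).
\end{equation}
We shall prove by induction on $N$ that
\begin{equation}\label{eq:ind}
\E\Psi^N_n(0)\le c_0n/4\qquad\text{for all }n\ge1 .
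\end{equation}
For $N=0$ all sets $I^\circ$ are empty, so $\E\Psi_n^0(0)\le Cn\,\g(\zeta)$ and
\eqref{eq:zeta} suffices. Now assume \eqref{eq:ind} for some $N$.

\paragraph{Step 2: From the expectation bound to locality}
Every axis-parallel line that meets the hull of $\Gamma$ meets $\Gamma$. By the
Loomis--Whitney inequality, the hull has at most $|\Gamma|^{d/(d-1)}$ sites. Each
sum in the definition of $\Psi_n^N$ therefore depends on at most $Cn^{d/(d-1)}$
sites. It is $C$-Lipschitz in each of them, as the hulls in a family are
disjoint. Lemma~\ref{l:conc} gives
$\P(\Psi_n^N(y)>c_0n/2)\le2\exp(-c\log^\gamma n)$. Since $\gamma>1$, a union
bound yields
\begin{equation}\label{eq:good}
\P(\mathcal E_N(x,\ell)^c)\le C\exp(-c\log^\gamma\ell).
\end{equation}
Define
\[
u_{x,k}=\max_a\max_{\Lambda\in\mathcal C_N}
\big|g^a_x(\Lambda\cap B_{k+1}(x))-g^a_x(\Lambda\cap B_k(x))\big| .
\]
The field $u_k$ has mass at most $C\ell_{k+1}^d$. Conditioning on the other
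labels shows that $\pi^a_\Lambda(\sigma_x=a)\ge e^{-\beta M_x}$ for every
$\Lambda$, where $M_x=C+2\zeta_x$. Thus $u_{x,k}\le M_x$, and $M_x$ has uniformly
sub-Gaussian tails. If $k\ge1$, $\mathcal E_N(x,\ell_k)$ holds and
$M_x\le c_0\ell_k/8$, then Lemma~\ref{l:contour} gives
$u_{x,k}\le e^{\beta M_x-\beta c_0\ell_k/4}\le e^{-c_0\ell_k/8}$. By
\eqref{eq:good} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:u}
\E u_k\le C\exp(-c\log^\gamma\ell_k),\qquad k\ge1 .
\end{equation}

For $k=0$, the event $\sum_{y\in B_1(x)}\zeta_y\le1/4$ has probability
$1-o_\eta(1)$ when $\ell_1$ is large. On this event and for
$\Lambda\subset B_1(x)$, every non-constant configuration has energy at least
$1/2$ above the constant one. So
$\pi^a_\Lambda(\sigma\not\equiv a)\le K^{|B_1(x)|}e^{-\beta/2}$ there, and
\begin{equation}\label{eq:u0}
\E u_0=o_\eta(1),\qquad
\E\max_{\Lambda\subset B_1(x)}\pi_\Lambda^a(\sigma_x\ne a)=o_\eta(1).
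\end{equation}
The bound \eqref{eq:u} decays faster than any power of $\ell_k$. With
Lemma~\ref{l:animal}, for large $\ell_1$ and small $\eta$ we obtain
\begin{equation}\label{eq:usum}
\E u_k\le\ell_{k+1}^{-2d}\quad(k\ge0),\qquad
\sum_{k\ge0}\ell_{k+2}\,\g(u_k)\le\ell_1^{-1}.
\end{equation}

\paragraph{Step 3: From locality to a surface bound}
Fix $a$ and omit it. Let $\kappa$ be the largest index with $2\ell_\kappa\le N$,
so that $N+1\le2\ell_{\kappa+1}$. Put $\psi_x=g_{x,\kappa}$. For $k<\kappa$ we
have $B_{k+1}(0)\in\mathcal C_N$, so by \eqref{eq:usum} the $k$th truncation in
\eqref{eq:fixed} is inactive. Consequently
\begin{equation}\label{eq:mean}
|\E\psi|\le2\ell_{\kappa+1}^{-2d}.
\end{equation}

For $x\in\Lambda\in\mathcal C_N$, let $k\le\kappa$ be the largest index with
$B_k(x)\subset\Lambda$. Then $|g_x(\Lambda)-\psi_x|\le2\sum_{i\ge k}u_{x,i}$, and
$x$ is within distance $\ell_{i+1}$ of $\partial\Lambda$ for all $i\ge k$. By
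\eqref{eq:tele} and \eqref{eq:usum},
\begin{equation}\label{eq:add}
\|G-\psi\|_N\le C\sum_{i\ge0}\ell_{i+1}^d\,\g(u_i)\le C/\ell_1 .
\end{equation}
Also $|\psi|\le\zeta+\sum_iu_i$, so $\ell_1\g(|\psi|)\le C/\ell_1$ for small
$\eta$. If $\kappa=0$, then \eqref{eq:easy} gives $\|\psi\|_N\le C/\ell_1$.

Suppose $\kappa\ge1$. The mass of $\psi$ may be large, but its block averages are
close to fields of bounded mass. Let $Q_k=\{0,\dots,\ell_k-1\}^d$ and
$(\mathcal A_kf)_x=|Q_k|^{-1}\sum_{y\in Q_k}f_{x+y}$. For $1\le k\le\kappa$, write
$\mathcal A_k\psi=h^k+e^k$, where
\[
h^k=\frac{G(Q_k)}{|Q_k|}+\frac1{|Q_k|}\sum_{y\in Q_k}
\big(g_{y,k-1}-g_y(Q_k\cap B_{k-1}(y))\big).
\]
By \eqref{eq:tele}, $e^k$ is the average over $y\in Q_k$ of
\[
(g_{y,\kappa}-g_{y,k-1})+\big(g_y(Q_k\cap B_{k-1}(y))-g_y(Q_k)\big).
\]
Hence $|e^k|\le2\mathcal A_k\sum_{i\ge k-1}u_i$, and \eqref{eq:usum} gives
\begin{equation}\label{eq:e}
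\sum_{k=1}^\kappa\ell_{k+1}\,\g(|e^k|)\le C/\ell_1 .
\end{equation}

The first term of $h^k$ has mass at most $C$ and, by Lemma~\ref{l:conc}, standard
deviation at most $C/\ell_k$. The second term vanishes for $k=1$. For $k\ge2$ it
has at most $C\ell_{k-1}\ell_k^{d-1}$ non-zero summands, each of mass at most
$C\ell_{k-1}^d$. Its mass, and hence its standard deviation, is therefore at most
$C\ell_{k-1}^{d+1}/\ell_k=C\ell_k^{-1/(d+2)}$. Proposition~\ref{p:flow} now gives
\begin{equation}\label{eq:h}
\|h^k-\E h^k\|_N\le C(\log\ell_k)^{-c}.
\end{equation}

Since $Q_k$ tiles $Q_{k+1}$, we have $\mathcal A_{k+1}=\mathcal B_k\mathcal A_k$,
where $\mathcal B_k$ is an average of shifts of length at most $\ell_{k+1}$. Thus
\[
\psi=(1-\mathcal A_1)\psi+\sum_{k=1}^{\kappa-1}(1-\mathcal B_k)(h^k-\E h^k+e^k)
+(h^\kappa-\E h^\kappa)+(e^\kappa-\E e^\kappa+\E\psi).
\]
Bound the centred fields $h^k$ by \eqref{eq:h} and shift invariance. Bound all
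other terms by \eqref{eq:easy}, using \eqref{eq:mean} and \eqref{eq:e}. As
$\log\ell_k$ grows geometrically, this and \eqref{eq:add} give, for every value
of $\kappa$,
\begin{equation}\label{eq:G}
\|G^a\|_N\le C(\log\ell_1)^{-c}.
\end{equation}

\paragraph{Step 4: Closing the induction}
In an $(N+1)$-skeleton, every $I^\circ$ belongs to $\mathcal C_N$. The sets
$\Gamma$, $\partial I$ and $\partial I^\circ$ arising from one family are
disjoint. They lie within distance two of the union of the skeleton, and this
neighbourhood is connected and has at most $5^dn$ sites. Therefore
\[
\E\Psi_n^{N+1}(0)\le Cn\Big(\g(\zeta)+\sum_a\|G^a\|_N\Big).
\]
By \eqref{eq:zeta} and \eqref{eq:G}, this is at most $c_0n/4$ for large $\ell_1$
and small $\eta$. Neither these choices nor $\lambda^*$ depend on $N$, so
\eqref{eq:ind} holds for all $N$.

\paragraph{Step 5: Conclusion}
As $\Psi_n^N$ does not depend on $N$ once $N\ge n$, both \eqref{eq:good} and
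Lemma~\ref{l:contour} hold with $N=\infty$. Almost surely, for each $x$, the
event $\mathcal E_\infty(x,\ell)$ holds for all large $\ell$. The lemma then gives
convergence to a limit independent of the exhausting sequence, hence translation
covariant. It also gives (ii). Comparing $\Lambda$ with $\Lambda\cap B_1(x)$ and
using \eqref{eq:u0}, we find for every hole-free $\Lambda$ that
\begin{equation}\label{eq:pure}
\E\pi^a_\Lambda(\sigma_x\ne a)\le C\exp(-c\log^\gamma\ell_1)+o_\eta(1)\le\delta .
\end{equation}
The ergodic theorem completes (i).

When $\lambda^*$ is replaced by $\lambda^*+v$, the increment of $G^a(\Lambda)$ is
at most $|\Lambda|\max_av_a$. By Jensen's inequality it is at least
$\sum_{x\in\Lambda}\pi^a_\Lambda(v_{\sigma_x})$. Choose $a$ to maximise $v_a$ and
apply \eqref{eq:pure} to obtain (iii). If (iii) also holds at $\lambda^*+v$,
adding the lower bounds for $v$ and $-v$ gives $(1-2\delta)\osc v\le0$. In the
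symmetric case, every permutation of $\lambda^*$ satisfies (iii). This forces
$\lambda^*$ to be constant, and a constant does not affect the measures.
\end{proof}

\section{Absence of Coexistence under Stronger Dependence}\label{s:converse}
We now impose Assumption~\ref{as:lin} in place of Assumption~\ref{as:decay}. The
dimension and the parameters $\beta,\mu>0$ and $\lambda$ are arbitrary.

\subsection{A Spectral Criterion for Two Labels}
Let $\nu$ be the spectral measure of $z$ on $[-\pi,\pi)^d$, and put
\[
\mathcal I=\int\frac{d\nu}{\omega},\qquad
\omega(\vartheta)=\sum_{j=1}^d|e^{i\vartheta_j}-1|^2 .
\]
If $\phi\ge0$, monotone convergence identifies $\mathcal I$ with the sum of
$\phi$ against the lattice Green function. In that case $\mathcal I=\infty$
exactly when $d\le2$ or $\sum_s\phi(s)(1+|s|)^{2-d}=\infty$.

For $K=2$ the model is an Ising ferromagnet. By the FKG inequality, the limits
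$\pi^1,\pi^2$ always exist and bound every Gibbs measure stochastically
\citep[Chapters 3 and 6]{fv}.

\begin{theorem}[Spectral Bound on the Order Parameter]\label{t:spec}
If $K=2$, then
\[
\Delta:=\E\big[\pi^1(\sigma_0=1)-\pi^2(\sigma_0=1)\big]
\le\frac{C_0\sqrt d}{\mu|b_1-b_2|\sqrt{\mathcal I}} .
\]
In particular, if $\mathcal I=\infty$, the Gibbs measure is almost surely unique.
\end{theorem}

\begin{proof}
Put $t_0=\lambda_1-\lambda_2$, $\theta=\mu(b_2-b_1)$ and
$h_x=\mu(V_x(2)-V_x(1))$. Then $z$ is independent of $(J,h-\theta z)$. Up to a
constant, the site energy is $-(t+h_x)\1_{\{\sigma_x=1\}}$ with $t=t_0$. We use
this normalisation and let $t$ vary. Write $m_x^\pm(\Lambda,t)$ for the
probability of $\sigma_x=1$ with boundary label $1$ (sign $+$) or $2$ (sign $-$),
and $m^\pm_x(t)$ for the infinite-volume limits. All increase in $t$, and
$m_x^-(\Lambda,t)\le m_x^-(t)\le m_x^+(t)\le m_x^+(\Lambda,t)$.

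\paragraph{Step 1: A field whose sums are of boundary order}
The sum $\sum_{x\in\Lambda}m_x^\pm(\Lambda,t)$ is the $t$-derivative of
$\beta^{-1}$ times the log partition function. As $t\to\infty$ or $t\to-\infty$,
a single configuration dominates. Hence
\begin{equation}\label{eq:sumrule}
\sum_{x\in\Lambda}\int_\R\big(m^\pm_x(\Lambda,t)-\1_{\{t>0\}}\big)dt
=\sum_{x\in\Lambda}h_x\pm\sum_{x\in\Lambda,\ y\notin\Lambda,\ x\sim y}J_{xy}.
\end{equation}
Let $u_x=\int(m_x^+(t)-\1_{\{t>0\}})dt$ and $q_x=h_x-u_x$. By
\eqref{eq:sumrule}, $|\sum_{x\in\Lambda}q_x|$ is at most $C_0$ times the number of
edges leaving $\Lambda$, for every finite $\Lambda$. Integrating over level sets
gives $|\sum_xf_xq_x|\le C_0\sum_{x\sim y}|f_x-f_y|$ for every finitely supported
$f$, even one that depends on the data. Apply this to $\1_{\Lambda_L}f$, with $f$
a stationary integrable field. Take expectations, divide by $L^d$ and let
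$L\to\infty$. With $e_j$ the coordinate vectors, we obtain
\begin{equation}\label{eq:dual}
|\E f_0q_0|\le C_0\sum_{j=1}^d\E|f_{e_j}-f_0| .
\end{equation}
Subtracting the two identities \eqref{eq:sumrule} also shows that the functions
$M^\pm(t)=\E m_0^\pm(t)$ agree for almost every $t$. By monotonicity,
$M^+(t_0+\epsilon)-M^+(t_0-\epsilon)\ge\Delta$ for every $\epsilon>0$.

\paragraph{Step 2: Linear response}
For $\Lambda\ni0$, define $u_0^\Lambda$ like $u_0$ but with $m_0^+(\Lambda,t)$,
and let $r_\Lambda(x)=\E\,\partial u_0^\Lambda/\partial h_x$. By FKG,
\[
0\le\partial_{h_x}m_0^+(\Lambda,t)\le\beta,\qquad\text{and}\qquad
\sum_x\partial_{h_x}m_0^+(\Lambda,t)=\partial_tm_0^+(\Lambda,t).
\]
Thus $r_\Lambda$ is a probability vector. Splitting the integral at
$|t-t_0|=\epsilon$ gives, for finite $F$,
\[
\sum_{x\in F}r_\Lambda(x)\le1-\E\big[m_0^+(\Lambda,t_0+\epsilon)
-m_0^+(\Lambda,t_0-\epsilon)\big]+2\epsilon\beta|F| .
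\]
Let $\Lambda\uparrow\Z^d$ along a sequence on which $r_\Lambda\to r$ pointwise.
Letting $\epsilon\downarrow0$ and then $F\uparrow\Z^d$ yields
$\sum_xr(x)\le1-\Delta$.

Gaussian integration by parts gives
$\E z_yu_0^\Lambda=\theta\sum_xr_\Lambda(x)\phi(y-x)$. We may pass to the limit,
because $u_0^\Lambda\downarrow u_0$, $|u_0^\Lambda-h_0|\le2dC_0$, and $\phi$
vanishes at infinity. Hence $\E z_yq_0=\theta\,(\phi-r*\phi)(y)$.

\paragraph{Step 3: Choice of the test field}
Take $f=k*z$ in \eqref{eq:dual}, where $k$ is even and finitely supported and
$\hat k\ge0$. Since $1-\operatorname{Re}\hat r\ge\Delta$,
\[
|\theta|\Delta\int\hat k\,d\nu\le|\E f_0q_0|
\le C_0\sqrt d\,\Big(\int\omega\hat k^2\,d\nu\Big)^{1/2}.
\]
Let $\hat k$ converge uniformly to $(\omega+\epsilon)^{-1}$. This gives
$\theta^2\Delta^2\int(\omega+\epsilon)^{-1}d\nu\le C_0^2d$. Finally let
$\epsilon\downarrow0$.
\end{proof}

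\subsection{An Arbitrary Number of Labels}
\begin{theorem}[Rounding of the Transition]\label{t:round}
Let $v_L^2=\Var(\sum_{x\in\Lambda_L}z_x)$. Suppose that $\phi\ge0$ and
$\limsup_Lv_L/L^{d-1}>0$. Then there is a constant $m$ such that, almost surely,
every Gibbs measure $\pi$ satisfies
$L^{-d}\sum_{x\in\Lambda_L}\pi(b_{\sigma_x})\to m$.
\end{theorem}

\begin{proof}
For a boundary configuration $\varsigma$, let $m_x^\varsigma$ be the Gibbs mean
of $b_{\sigma_x}$ in $\Lambda$. Let $M^+(\Lambda)$ and $M^-(\Lambda)$ be the
maximum and minimum of $\sum_{x\in\Lambda}m_x^\varsigma$, attained at
$\varsigma^\pm$. By the Markov property, $M^+$ and $-M^-$ are subadditive. The
subadditive ergodic theorem \citep{ak} gives $L^{-d}M^\pm(\Lambda_L)\to m^\pm$
almost surely and in $L^1$, with constant limits. It suffices to show $m^+=m^-$.

\paragraph{Step 1: Weighted averages}
On $\Lambda=\Lambda_L$, define the probability weights
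$w_y=v_L^{-2}\sum_{x\in\Lambda}\phi(x-y)$. Since
$L^d\sum_{|s|\le L}\phi(s)\le v_{3L}^2\le9^dv_L^2$, we have
\[
w_y\le CL^{-d},\qquad \sum_{y\sim y'\text{ in }\Lambda}|w_y-w_{y'}|\le C/L .
\]
Tile $\Lambda$, up to a boundary layer, by cubes $Q$ of a fixed side $\ell$. The
average $\bar m_Q$ of $m_y^{\varsigma^+}$ on $Q$ is at most $\ell^{-d}M^+(Q)$,
while the mean of the $\bar m_Q$ tends to $m^+$ in $L^1$. Using $|t|=2t_+-t$, and
replacing $w$ by its block averages, we get
\[
\limsup_L\E\Big|\sum_yw_ym_y^{\varsigma^+}-m^+\Big|
\le C\,\E\big|\ell^{-d}M^+(\Lambda_\ell)-m^+\big| .
\]
Let $\ell\to\infty$ and argue likewise for $\varsigma^-$. It follows that
$O_L=\sum_yw_y(m_y^{\varsigma^+}-m_y^{\varsigma^-})$ tends to $m^+-m^-$ in
probability.

\paragraph{Step 2: Convexity}
On $\Lambda$, write $z=z^\perp+Tv_Lw$, where $T=v_L^{-1}\sum_{x\in\Lambda}z_x$ is
standard normal and independent of $(z^\perp,J,V')$. Condition on this triple.
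Let $F_\varsigma(t)$ be the log partition function at $T=t$, divided by
$\beta\mu v_L$. It is convex, with derivative $-\sum_yw_ym_y^\varsigma$. Along a
subsequence of $L$, any two of these functions differ by at most
$2dC_0L^{d-1}/(\mu v_L)\le D$, for a constant $D$.

Fix one of them, $F$. Comparing difference quotients of step $h$ shows that, for
$t\in[s,s+h]$,
\[
\max_{\varsigma,\varsigma'}|F'_\varsigma(t)-F'_{\varsigma'}(t)|
\le F'(s+2h)-F'(s-h)+4D/h .
\]
For some $s\in\{h,4h,\dots,(3n-2)h\}$, the increment of $F'$ on the right is at
most $(\osc b)/n$. Thus $O_L\le(\osc b)/n+4D/h$ whenever $T$ lies in a certain
interval of length $h$ inside $[0,3nh]$. The probability of this event is bounded
below uniformly in $L$. By Step 1, $m^+-m^-\le(\osc b)/n+4D/h$. Let
$n,h\to\infty$.
\end{proof}

Say that the model of Remark~\ref{r:model} \emph{admits coexistence} if, for
every $\delta>0$, there are $\beta,\mu>0$, $\tau$ and $\lambda$ such that, almost
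surely, each label has density at least $1-\delta$ under some Gibbs measure.

\begin{corollary}[The Sharp Threshold]
In that model, let the cross-covariances of $X$ be $O(|s-t|^{-\alpha})$ in
operator norm, with $\alpha>2$. Suppose that, with $\alpha_\varepsilon>0$,
\[
\mathrm{Cov}(\varepsilon_0,\varepsilon_s)\asymp
(1+|s|)^{-\alpha_\varepsilon}\log^{-\gamma}(e+|s|).
\]
\begin{enumerate}
\item[(a)] For $\gamma=0$ and any $K\ge2$, the model admits coexistence if and
only if $\min(d,\alpha_\varepsilon)>2$.
\item[(b)] For $\alpha_\varepsilon=2$, $d\ge3$ and $K=2$, it admits coexistence
if and only if $\gamma>1$. If $\gamma\le1$, the Gibbs measure is almost surely
unique for each choice of $\beta,\mu>0$, $\tau$ and $\lambda$.
\end{enumerate}
Both statements also hold for the random field Ising model with $\lambda=0$.
\end{corollary}

\begin{proof}
Theorem~\ref{t:order} gives the positive statements. In (a), if $d\le2$ or
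$\alpha_\varepsilon\le2$, then $v_L\ge cL^{d-1}$. Theorem~\ref{t:round} then
excludes coexistence once $2\delta\osc b<\min_{a\ne a'}|b_a-b_{a'}|$. In (b),
$\mathcal I$ is infinite exactly when $\sum_{r\ge2}r^{-1}\log^{-\gamma}r$ is, and
Theorem~\ref{t:spec} applies.
\end{proof}

All these covariance profiles occur: take
$\sum_{j\ge1}2^{-j\alpha_\varepsilon}j^{-\gamma}\exp(-4^{-j}\|s\|_2^2)$. In case
(b) with $0<\gamma\le1$, we have $v_L=o(L^{d-1})$. The field in a large cube is
then negligible compared with its surface, and yet there is no order.

\section{Conclusions and Perspectives}\label{s:end}
For the regression bounds of \citet{bouka}, the regime changes at
$\alpha_\varepsilon=d$, where covariances stop being summable. For the associated
clustering, the critical exponent is $2$ in every dimension $d\ge3$. The ordered
phases survive throughout the long-memory range $2<\alpha_\varepsilon\le d$, and
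for two labels the logarithmic correction at the critical exponent is also exact.

Three questions remain. For $K\ge3$ we do not decide the window
$\alpha_\varepsilon=2$, $0<\gamma\le1$, since Theorem~\ref{t:spec} uses FKG. We
construct the point where all $K$ phases coexist, but not the rest of the phase
diagram. Finally, our data are stationary, and the recovery of a planted
interface between clusters is a separate problem.

\appendix
\section{Proof of Proposition~\ref{p:flow}}\label{a:flow}
In this appendix $|\cdot|$ is the Euclidean norm. Extend $f$ to a function $h$ on
$\R^d$, equal to $f_x$ on the unit cube $\square_x$ centred at $x$. For a smooth
vector field $v$ and a finite set $\Lambda$,
\begin{equation}\label{eq:gauss}
\Big|\sum_{x\in\Lambda}\int_{\square_x}\dv v\Big|
\le\sum_{x\in\partial\Lambda}\int_{\partial\square_x}|v| .
\end{equation}
We shall write $h$ as a sum of divergences of small vector fields.

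\paragraph{Step 1: Gaussian kernels}
Put $\langle a,b\rangle=\iint|a(z)||b(z')|\rho(|z-z'|)\,dz\,dz'$. By
Lemma~\ref{l:conc}, $\int ah$ is centred and sub-Gaussian with parameter
$C\langle a,a\rangle^{1/2}$. Let $p_\Sigma$ be the centred Gaussian density with
covariance $\Sigma$, and write $p_t=p_{tI}$.

Suppose that all eigenvalues of $\Sigma+\Sigma'$ are at least $\ell^2$ and that
two of them are at least $r^2$, where $r\ge\ell\ge2$. Since $d\ge3$, a Gaussian
vector $Z$ with this covariance satisfies
$\P(|Z|\le u)\le\min(1,u/r)^2\min(1,u/\ell)$. Summing over dyadic $u$ in the
ranges $u\le\ell$, $\ell<u\le r$ and $u>r$ gives
\begin{equation}\label{eq:energy}
\langle p_\Sigma,p_{\Sigma'}\rangle=\E\rho(|Z|)
\le Cr^{-2}(\log\ell)^{-\gamma}\log(er/\ell).
\end{equation}

Let $t_j=2^j$, $r_j=2^{j/2}$ and $h_j=p_{t_j}*h$. Fix an integer $q\ge2$. In
Steps 2--4, $j$ ranges over $q\le j<2q$, and we treat
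\begin{equation}\label{eq:group}
h_{q+1}-h_{2q+1}=\sum_j(p_{t_j}-p_{3t_j})*h_j .
\end{equation}

\paragraph{Step 2: Transport along a hyperplane}
For a matrix $\Pi=I-ww^{\mathsf T}$ with $|w|\le1$, consider the polygonal path
of covariances
\[
t_jI\ \longrightarrow\ t_jI+q^2t_j\Pi\ \longrightarrow\
3t_jI+q^2t_j\Pi\ \longrightarrow\ 3t_jI .
\]
Let $T_j^\Pi$ be the integral of $-\frac12\dot\Sigma\nabla p_\Sigma$ over the
first and third segments, and $\widetilde T_j^\Pi$ its integral over the second.
Along any path, the derivative of $p_\Sigma$ is
$\frac12\dv(\dot\Sigma\nabla p_\Sigma)$. Hence
\begin{equation}\label{eq:div}
\dv(T_j^\Pi+\widetilde T_j^\Pi)=p_{t_j}-p_{3t_j}\qquad\text{for every }\Pi .
\end{equation}
If $|w|=1$, the values of $T_j^\Pi$ are orthogonal to $w$.

Let $k_j(z)=r_j^{1-d}(1+|z|/r_j)^{-d-1}$. After rescaling space by $r_j$, all
covariances on the path lie between $I$ and $(3+q^2)I$. Therefore both kernels,
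their gradients multiplied by $r_j$, and their Lipschitz constants in $\Pi$ are
bounded at $z$ by
\begin{equation}\label{eq:crude}
q^C\,k_j(z)\,(1+|z|/r_j)^{-d-2}.
\end{equation}
Put $Y_j=k_j*|h_j|$ and $Y=\sum_jY_j$. By \eqref{eq:energy}, $r_jh_j(z)$ is
sub-Gaussian with parameter $C$. Thus
\begin{equation}\label{eq:Y}
\|Y(z)\|_{L^{2q}(\P)}\le Cq^{3/2},\qquad
Y_j(z')\le(1+|z-z'|/r_j)^{d+1}Y_j(z).
\end{equation}

\paragraph{Step 3: A square function}
Define
\[
S(z)^2=\sum_j\sup_\Pi\Big(|T_j^\Pi*h_j(z)|^2
+q\,|\widetilde T_j^\Pi*h_j(z)|^2\Big).
\]
We claim that, uniformly in $z$,
\begin{equation}\label{eq:S}
\|S(z)\|_{L^q(\P)}\le Cq^{(1-\gamma)/2}\log^2q+C/q .
\end{equation}
We have $|\Sigma^{-1/2}z|\,p_\Sigma(z)\le Cp_{2\Sigma}(z)$, and
$r\|\Pi\Sigma^{-1/2}\|\le1$ when $\Sigma=tI+r^2\Pi$. Since convolution adds
covariances,
\begin{align*}
|T_j^\Pi*p_{t_j}|&\le C\sum_{i\in\{2,4\}}\int_0^{qr_j}
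p_{2(it_jI+r^2\Pi)}\,dr,\\
|\widetilde T_j^\Pi*p_{t_j}|&\le\frac C{r_j}\int_{2t_j}^{4t_j}
p_{2(tI+q^2t_j\Pi)}\,dt .
\end{align*}
Each $\Pi$ has the eigenvalue $1$ at least twice. So \eqref{eq:energy} gives, for
$j\le j'$ and any $\Pi,\Pi'$,
\begin{align*}
\langle T_j^\Pi*p_{t_j},T_{j'}^{\Pi'}*p_{t_{j'}}\rangle
&\le\frac{C\log q}{q^\gamma}\int_0^{qr_j}\!\!\int_0^\infty
\frac{dr'\,dr}{(r_{j'}+r+r')^2}
=\frac{C\log q}{q^\gamma}\log\Big(1+\frac{qr_j}{r_{j'}}\Big),\\
\langle\widetilde T_j^\Pi*p_{t_j},\widetilde T_j^\Pi*p_{t_j}\rangle
&\le Cq^{-\gamma-2}\log q .
\end{align*}
The symmetric matrix given by the first line has row sums at most
$Cq^{-\gamma}\log^3q$. Fix matrices $\Pi_j$ and a unit vector
$(a_j,\tilde a_j)_j\in\R^{2dq}$. Then
\[
\sum_j\big(a_j\cdot T_j^{\Pi_j}
+\sqrt q\,\tilde a_j\cdot\widetilde T_j^{\Pi_j}\big)*h_j(z)
\]
is sub-Gaussian with parameter $s=Cq^{-\gamma/2}\log^{3/2}q$. Here we use the row
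sums for the first part and the triangle inequality for the second.

The supremum of these sums is $S(z)$. By \eqref{eq:crude}, restricting each
$\Pi_j$ to a net of $q^C$ matrices changes it by at most $q^{-3}Y(z)$.
Restricting the unit vector to a $\frac12$-net of $C^q$ points loses a factor of at
most $2$. The maximum of the resulting $q^{Cq}$ variables has $L^q$ norm at most
$Cs\sqrt{q\log q}$. Together with \eqref{eq:Y}, this proves \eqref{eq:S}.

\paragraph{Step 4: Adaptive choice of the hyperplanes}
For $v\in\R^d$, let $\Pi(v)=I-vv^{\mathsf T}/\max(|v|^2,q^{-2})$. This map is
$2q$-Lipschitz. Split the indices $j$ into residue classes modulo
$M=\lceil C_1\log q\rceil$, where $C_1$ is fixed below. List one class in
decreasing order, $j_1>j_2>\cdots$. Put $v_0=0$ and, with $j=j_i$,
\[
v_i(z)=v_{i-1}(z)+\int\big(T_j^{\Pi(v_{i-1}(z'))}
+\widetilde T_j^{\Pi(v_{i-1}(z'))}\big)(z-z')\,h_j(z')\,dz' .
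\]
The matrix is evaluated at the source point $z'$. By \eqref{eq:div}, the
increment therefore has divergence exactly $(p_{t_j}-p_{3t_j})*h_j$. By
\eqref{eq:crude}, it is bounded by $q^CY_j$, and its gradient by $q^CY_j/r_j$.

All earlier scales in the class are at least $2^{M/2}r_j$. With \eqref{eq:Y},
this gives
\[
|v_{i-1}(z')-v_{i-1}(z)|\le q^C2^{-M/2}(1+|z-z'|/r_j)^{d+2}\,Y(z).
\]
By \eqref{eq:crude}, replacing $\Pi(v_{i-1}(z'))$ by $\Pi(v_{i-1}(z))$ in the
integral makes an error of at most $q^C2^{-M/2}Y(z)Y_j(z)$. Choose $C_1$ so that
this is at most $q^{-4}Y(z)Y_j(z)$. At each fixed $z$ we then have
$v_i=v_{i-1}+a_i+e_i$, where $a_i=T_j^{\Pi(v_{i-1}(z))}*h_j(z)$ and
\[
\sum_i|a_i|^2\le S^2,\qquad \sum_i|e_i|\le S+q^{-4}Y\sum_iY_{j_i}.
\]

Whenever $|v_{i-1}|\ge1/q$, the vector $a_i$ is orthogonal to $v_{i-1}$, so
$|v_i|\le(|v_{i-1}|^2+|a_i|^2)^{1/2}+|e_i|$. Start from the last index at which
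$|v_i|<1/q$, and use the triangle inequality for the next step. For all later
steps use $\sqrt{(x+y)^2+a^2}\le x+\sqrt{y^2+a^2}$, valid for $x,y\ge0$. The final
vector has length at most $1/q+2S+\sum_i|e_i|$.

Adding the classes, we obtain a smooth vector field with divergence
\eqref{eq:group}. Its length is also at most $q^CY$, and hence at most
\[
M(1/q+3S)+\min(q^{-4}Y^2,\ q^CY).
\]
Let $W_x^q$ be the integral of this bound over $\partial\square_x$. Both $S(z)$
and $Y(z)$ are seminorms in $h$, bounded by $q^C\sum_jk_j*p_{t_j}*|h|(z)$, and the
minimum is a $2q^C$-Lipschitz function of $Y$. Thus $W^q$ is a stationary field
of mass at most $2^{Cq}$. Apply Lemma~\ref{l:animal} with $m=2^{C_2q}$, for a
large integer $C_2$. By \eqref{eq:Y} and \eqref{eq:S}, and because $\gamma>1$,
\begin{equation}\label{eq:Wq}
\g(W^q)\le C(2m+1)^{d/q}\|W^q_0\|_{L^q(\P)}+C2^{-q}\le Cq^{-c}.
\end{equation}

\paragraph{Step 5: Summation}
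Fix $q_0\ge2$ and sum \eqref{eq:group} over $q=q_0,2q_0,4q_0,\dots$. Since
$\E|h_j(z)|\le C/r_j$, almost surely $\int_{\square_x}h_j\to0$ for every $x$. By
\eqref{eq:gauss} and \eqref{eq:Wq}, the field $\int_{\square_x}h_{q_0+1}$ has
seminorm at most $Cq_0^{-c}$. The remaining part is
\[
h-h_{q_0+1}=-\frac12\int_0^{t_{q_0+1}}\dv(\nabla p_t*h)\,dt .
\]
As $\int|\nabla p_t|\le Ct^{-1/2}$, inequality \eqref{eq:gauss} bounds its
contribution by weights $\sum_yl_y|f_{x+y}|$ with $\sum_yl_y\le C2^{q_0}$. Hence,
for every $N$,
\[
\|f\|_N\le Cq_0^{-c}+C2^{q_0}\g(|f|).
\]
Finally, $\E|f|\le C$ by Lemma~\ref{l:conc}, so $\g(|f|)\le C(\E|f|)^c$ by
Lemma~\ref{l:animal}. Take $q_0=2+\lfloor c'\log(e+1/\E|f|)\rfloor$ with $c'$
small. \qed

\section{Proof of Lemma~\ref{l:contour}}\label{a:contour}
\paragraph{Step 1: Geometry}
We use the following fact \citep{timar}: if $\Gamma$ is finite and connected and
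$I$ is any component of $\Gamma^c$, then $\partial I$ is connected.

We also need the following dichotomy. If finite connected sets $\Gamma,\Gamma'$
are at distance at least $2$, their hulls are either strictly nested or at
distance at least $2$. Indeed, if $\Gamma'$ lies in a finite component $I$ of
$\Gamma^c$, then so does its hull, because $I^c$ is connected and infinite. The
same holds with the roles exchanged. Otherwise each hull, being connected, lies
in the infinite component of the complement of the other set. The hulls are then
disjoint, and adjacent sites of the two hulls would belong to $\Gamma$ and
$\Gamma'$, which is impossible.

Let $\sigma=a$ outside $\Lambda\in\mathcal C_N$. Call $x$ \emph{incorrect} if
$\sigma$ is not constant on $B(x,1)$. The \emph{contours} are the components of
the set of incorrect sites; they have diameter at most $N+2$. A contour is
\emph{external} if it is not in the hull of another. By the first fact, for each
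component $I$ of the complement of a contour, $\sigma$ has a constant value
$b(I)$ on $\partial I$. This value is determined by the labels on the contour. By
the dichotomy, external hulls are at mutual distance at least $2$. Every site
outside them has label $a$, since a path from it to infinity can be rerouted
around each hull.

\paragraph{Step 2: A Peierls bound}
Fix a family $\mathcal F$ and labels on its members. Consider the event that its
members are external contours with these labels, and suppose it is non-empty. Let
$\Omega$ be the union of the members and of their finite components $I$ with
$b(I)\ne a$. For such $I$ we have $\partial I\subset\Lambda$. As $\Lambda$ is
hole-free, $I^\circ\subset\Lambda$ as well.

On our event, the sites outside $\Omega$ adjacent to it have label $a$, and the
labels on $\Omega\setminus\bigcup I^\circ$ are prescribed. Enlarge the event by
keeping only these constraints. Compare it with the event that all the
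constrained sites have label $a$. The sums over labels outside $\Omega$ cancel in
the ratio of the two probabilities. The sums on $I^\circ$ contribute
$\exp\{\beta(G^{b(I)}(I^\circ)-G^a(I^\circ))\}$.

For each $x$ in a contour $\Gamma$, the cube $B(x,1)$ contains an edge with
unequal labels, and both its ends lie in $\Gamma$. Hence $\Gamma$ contains at
least $c_0|\Gamma|$ such edges, each costing at least $1-(1-J_{st})_+$. These
deficits and the changes of site energies are covered by the terms $2\zeta_x$ in
$\mathcal D(\Gamma)$. Summing over the prescribed labels gives
\begin{equation}\label{eq:peierls}
\pi^a_\Lambda(\text{all members of }\mathcal F\text{ are external contours})
\le\prod_{\Gamma\in\mathcal F}K^{|\Gamma|}
e^{-\beta(c_0|\Gamma|-\mathcal D(\Gamma))}.
\end{equation}

\paragraph{Step 3: Disagreement clusters}
Draw $\sigma\sim\pi^a_\Lambda$ and $\sigma'\sim\pi^a_{\Lambda'}$ independently.
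Let $C_x$ be the component of $x$ in $\{y:\sigma_y\ne\sigma'_y\}$, possibly empty.
On the event that $C_x\subset B(x,\ell)$ for all $x\in F$, exchange the two
configurations on $\bigcup_{x\in F}C_x$. This involution respects both boundary
conditions, preserves the sum of the energies, and exchanges the labels on $F$.
So $\|\pi^a_\Lambda-\pi^a_{\Lambda'}\|_F$ is at most the sum over $x\in F$ of the
probabilities that $C_x\not\subset B(x,\ell)$.

Suppose that $C_x\not\subset B(x,\ell)$. The external hulls of $\sigma$ and
$\sigma'$ cover $C_x$. Among those that meet $C_x$, keep the ones that are maximal
for inclusion. Their union is connected. By the dichotomy, so is the union of
their contours, which therefore form an $N$-skeleton. The bounding box of this
union contains $C_x$. Hence the union has $n>\ell$ sites and lies in $B(x,n)$.

There are at most $C^n$ such skeletons. Indeed, there are exponentially many
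connected sets of size $n$ in $B(x,n)$, and each family is determined by its own
union. On $\mathcal E_N(x,\ell)$, independence and \eqref{eq:peierls} bound the
required probability by
\[
\sum_{n>\ell}C^nK^{2n}e^{-\beta c_0n/2}\le e^{-\beta c_0\ell/4},
\]
provided $\beta\ge\beta_0(d,K)$. \qed

\end{document}
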